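\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
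\newcommand{\Ad}{\mathscr{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Pontryagin principle for 3D nonlocal CHNS equations]{On the Pontryagin principle for Leray--Hopf solutions of 3D nonlocal Cahn--Hilliard--Navier--Stokes equations with unconstrained controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a tracking problem for the nonlocal Cahn--Hilliard--Navier--Stokes equations with constant viscosity in a three dimensional bounded domain. The control is an unconstrained distributed force, and the states are Leray--Hopf solutions with bounded concentration. For the usual $L^2$ cost we show that optimal solutions exist. For degenerate mobility and logarithmic potential, each of them satisfies the Pontryagin minimum principle with a weak solution of the adjoint system, without any smallness or regularity hypothesis. For constant mobility and regular potential the same holds if the optimal concentration has small jumps, or if the optimal control belongs to $L^2(0,T;L^6)$; an asymptotic form of the principle holds without these conditions. They are also unnecessary if the control is measured by $\|(I+\delta A)^{-1/2}\U\|_{L^2}$, where $A$ is the Stokes operator and $\delta>0$ is arbitrary.
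\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a smooth bounded domain filled with two incompressible fluids of equal density, and let $Q=\Omega\times(0,T)$. The mean velocity $\bu$ and the concentration difference $\varphi$ obey the \emph{nonlocal Cahn--Hilliard--Navier--Stokes system}
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi&=\dv(m(\varphi)\nabla\mu)&&\text{in }Q,\\
\mu&=a\varphi-J*\varphi+F'(\varphi)&&\text{in }Q,\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi+\bh+\U,\quad\dv\bu=0&&\text{in }Q,\\
m(\varphi)\partial_{\mathbf n}\mu&=0,\quad\bu=0&&\text{on }\partial\Omega\times(0,T),\\
\bu(0)&=\bu_0,\quad\varphi(0)=\varphi_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $m$ is the mobility, $\mu$ the chemical potential, $F$ the potential, $\pi$ the pressure and $\nu>0$ the constant viscosity. The convolution with the kernel $J$ is taken over $\Omega$, the force $\bh$ is given, and $\U$ is the control. We treat two standard models: the \emph{regular model} (R), with $m=1$, $a=J*1$ and a smooth potential, and the \emph{degenerate model} (D) of Giacomin--Lebowitz type \cite{GL}, with $m(s)=1-s^2$, $a=0$ and the logarithmic potential.

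Weak solutions in two and three dimensions were constructed in \cite{CFG} for (R) and in \cite{FGR} for (D). In two dimensions, strong solutions of (R) were obtained in \cite{FGK}, and uniqueness of weak solutions was proved in \cite{FGG}. In three dimensions the system contains the forced Navier--Stokes equations, so one cannot rely on uniqueness or regularity.

Accordingly, the control theory of \eqref{sys} has been developed in the plane. First order conditions were derived by Frigeri, Rocca and Sprekels \cite{FRS} for (R), and by Frigeri, Grasselli and Sprekels \cite{FGS} for a class containing (D). Both papers allow variable viscosity and control constraints. Our starting point is the work of Biswas, Dharmatti and Mohan \cite{BDM}, whose main theorem is the Pontryagin minimum principle for (R) with $d=2$, unconstrained controls and a quadratic $L^2$ cost; second order conditions are given in \cite{BDM,BDM2}. The first order conditions in these works come from differentiating the map which sends a control to the unique strong solution.

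In three dimensions, optimality conditions are known for the nonlocal Cahn--Hilliard equation alone, with a bounded velocity as the control \cite{RS,PS}. The well-posedness theory in \cite{PS} asks for $\bu\in L^4(0,T;L^6)$, while the energy of \eqref{sys} only gives $\bu\in L^2(0,T;L^6)$. For the 3D Navier--Stokes equations, a common remedy is to strengthen the cost so that states of finite cost are strong \cite{Fu,CC}. We know of no earlier optimality conditions for \eqref{sys} with $d=3$.

In this paper we extend the principle of \cite{BDM} to Leray--Hopf solutions in three dimensions. We keep the unconstrained controls and the tracking terms of \cite{BDM}. The control is measured by $\|(I+\delta A)^{-1/2}\U\|_{L^2}$, where $A$ is the Stokes operator. Thus $\delta=0$ gives the cost of \cite{BDM}, and $\delta>0$ gives a weaker one. Under Assumption \ref{ass}, in which $\bu_0$ only has finite energy, we prove the following.
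\begin{enumerate}
\item For $\delta=0$ optimal solutions exist. In the model (D), all of them satisfy the minimum principle. The adjoint system holds weakly on the whole of $(0,T)$, across any singular times.
\item For $\delta=0$ and the model (R), the same is true if the optimal concentration is within an explicit distance of the continuous functions, or if the optimal control is in $L^q(0,T;L^r)$ with $1/q+3/r=1$. No further condition is put on the velocity.
\item For $\delta>0$ and both models, the principle holds at every optimal solution and at every limit of a minimizing sequence. Such limits always exist.
\end{enumerate}
For (R) with $d=3$ and $\delta=0$ we do not obtain the exact principle when both conditions in (2) fail. In that case we prove an asymptotic form of it.

As in the theory of singular distributed systems \cite{Li,Fu}, we vary the velocity and read off the control from the momentum equation. The main difficulty is then the concentration. It cannot be varied freely, and in the model (R) it solves a quasilinear equation with a supercritical drift, for which the usual stability estimates do not close. We show that $\nabla\varphi\in L^4(Q)$ for every drift of finite dissipation. This is exactly enough for Lipschitz dependence on the velocity in $L^2(0,T;L^{6/5})$. When the jumps of $\varphi$ are small, a weighted energy gives Lipschitz dependence in $L^2$. We do not need differentiability: we construct one adjoint state for each variation, and a separation argument yields one that serves for all variations.

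Section \ref{s2} contains the setting and the estimates for the concentration. In Section \ref{s3} we prove the existence of optimal solutions (Theorem \ref{exist}) and the minimum principle (Theorem \ref{main}). Section \ref{s4} gives the regularity of optimal controls away from singular times (Theorem \ref{reg}) and the asymptotic principle (Theorem \ref{asym}).

\section{Mathematical Formulation}\label{s2}

\subsection{Functional Setting}
Let $H=L^2(\Omega)$ and $V=H^1(\Omega)$. Let $\Gd$ and $\Vd$ be the closures in $L^2$ and $H^1$ of the smooth, compactly supported, solenoidal fields. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $\langle\cdot,\cdot\rangle$ for dualities. We put
\begin{align*}
\cY&=L^\infty(Q)\cap L^2(0,T;V)\cap H^1(0,T;V'),\qquad \cY_0=\{\psi\in\cY:\psi(0)=0\},\\
\cX&=\{\bv\in C^\infty(\overline Q;\R^d):\ \dv\bv=0,\ \bv|_{\partial\Omega}=0,\ \bv(0)=0\}.
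\end{align*}
Mollification in time gives the chain rule
\begin{equation}\label{chain}
\ddt\int_\Omega E(\psi_1,\psi_2)\dd x=\sum_{i=1}^2\langle\partial_t\psi_i,\partial_iE(\psi_1,\psi_2)\rangle,\qquad \psi_i\in\cY,\ E\in C^2(\R^2).
\end{equation}
The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
We have $\bu_0\in\Gd$, $\varphi_0\in V\cap L^\infty(\Omega)$ and $\bh\in L^2(0,T;\Gd)$. The kernel $J\in W^{2,1}(\R^d)$ is even. For some $C_0>0$, one of the following holds.
\begin{itemize}
\item[(R)] $m=1$, $a=J*1$, $F\in C^3(\R)$, and $F''(s)+a(x)\ge C_0$ for all $s\in\R$, $x\in\Omega$.
\item[(D)] $m(s)=1-s^2$, $a=0$, $F(s)=\frac{C_0}{2}[(1+s)\ln(1+s)+(1-s)\ln(1-s)]$, and $|\varphi_0|\le1$.
\end{itemize}
\end{assumption}

\subsection{Linear and Nonlinear Operators}
Let $P$ be the Helmholtz projection and $A:\Vd\to\Vd'$ the Stokes operator. We set $\langle B(\bu,\bv),\bw\rangle=b(\bu,\bv,\bw)=\int_\Omega(\bu\cdot\nabla)\bv\cdot\bw\dd x$, which is skew in $\bv,\bw$. For $\bu\in L^2(0,T;\Vd)$ and $\bv\in\cX$ let
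\[
\cM_\bu\bv=\bv_t+\nu A\bv+B(\bu,\bv)+B(\bv,\bu).
\]
This belongs to $L^2(0,T;\Gd)$, with norm at most $C_\bv(1+\|\bu\|_{L^2(0,T;\Vd)})$.

Young's inequality and duality give
\begin{equation}\label{conv}
\|J*\psi\|_{W^{2,r}(\Omega)}\le C\|\psi\|_r\quad(1\le r\le\infty),\qquad\|J*\psi\|\le C\|\psi\|_{V'}.
\end{equation}
Hence $N\psi=\psi\nabla a-\nabla J*\psi$ is bounded on $L^r$, uniformly in $r$. Put $\alpha(x,s)=m(s)(a(x)+F''(s))$; we omit the argument $x$. Then $\alpha\ge C_0$, and $\alpha\equiv C_0$ in (D). The flux in \eqref{sys} is
\[
m(\varphi)\nabla\mu=\alpha(\varphi)\nabla\varphi+m(\varphi)N\varphi .
\]
Up to a gradient, the capillary force $\mu\nabla\varphi$ equals
\[
K(\varphi)=\varphi\,\nabla J*\varphi-\tfrac12\varphi^2\nabla a .
\]
The map $K$ is quadratic. Its derivative $K'(\varphi)\psi=\psi\nabla J*\varphi+\varphi\nabla J*\psi-\varphi\psi\nabla a$ is symmetric in $\varphi,\psi$, and
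\begin{equation}\label{K}
K(\varphi_2)-K(\varphi_1)=K'\big(\tfrac{\varphi_1+\varphi_2}2\big)(\varphi_2-\varphi_1),\qquad\|K'(\varphi)\psi\|_r\le C\|\varphi\|_\infty\|\psi\|_r .
\end{equation}

\subsection{Solvability of the Governing Equations}
Given $\bu\in L^2(0,T;\Vd)$, a \emph{solution of the concentration equation} is a function $\varphi\in\cY$, with $|\varphi|\le1$ in (D), such that $\varphi(0)=\varphi_0$ and
\begin{equation}\label{ch}
\langle\varphi_t,\xi\rangle+\big(\alpha(\varphi)\nabla\varphi+m(\varphi)N\varphi-\varphi\bu,\nabla\xi\big)=0\quad\text{for all }\xi\in V\text{ and a.e. }t.
\end{equation}

\begin{definition}[Weak Solution]
Let $\U\in L^2(0,T;\Vd')$. The triplet $(\bu,\varphi,\U)$ is a \emph{weak solution} of \eqref{sys} if $\bu\in C_w([0,T];\Gd)\cap L^2(0,T;\Vd)$, $\bu(0)=\bu_0$, $\varphi$ solves the concentration equation, and
\begin{equation}\label{ns}
\bu_t+\nu A\bu+B(\bu,\bu)=\ff:=PK(\varphi)+\bh+\U\quad\text{in }L^{4/3}(0,T;\Vd').
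\end{equation}
It is a \emph{Leray--Hopf solution} if, for $s=0$ and a.e. $s>0$, and for all $t\in[s,T]$,
\begin{equation}\label{ei}
\tfrac12\|\bu(t)\|^2+\nu\int_s^t\|\nabla\bu\|^2\dd\tau\le\tfrac12\|\bu(s)\|^2+\int_s^t\langle\ff,\bu\rangle\dd\tau .
\end{equation}
\end{definition}

\begin{theorem}[Concentration Equation]\label{conc}
For each $\bu\in L^2(0,T;\Vd)$ the concentration equation has a unique solution $\varphi=S(\bu)$. It satisfies $|\varphi|\le M$, where $M=1$ in (D), and $M$ depends only on $C_0,J,\Omega,T,\|\varphi_0\|_\infty$ in (R). If $\bu_n$ is bounded in $L^2(0,T;\Vd)$ and $\bu_n\to\bu$ in $L^2(Q)$, then $S(\bu_n)\to S(\bu)$ in $L^2(Q)$. In (R) this convergence holds in $L^2(0,T;V)$, and
\begin{equation}\label{L4}
\|\nabla\varphi\|_{L^4(Q)}^2\le C\big(1+\|\bu\|_{L^2(0,T;\Vd)}\big).
\end{equation}
\end{theorem}

\begin{proof}
The first two steps are standard; compare \cite{FGK}. Let $T_k$ denote truncation at the levels $\pm k$.

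\emph{Step 1: the bound $M$ in (R).} The drift contributes nothing when \eqref{ch} is tested with a function of $\varphi$. Testing with $\varphi$ therefore bounds $\varphi$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$ independently of $\bu$; this also holds in (D). Suppose $\varphi\in L^r(Q)$ with $r\ge2$. Test with $|T_k\varphi|^{r-2}T_k\varphi$, use $\|N\varphi\|_r\le C\|\varphi\|_r$, and let $k\to\infty$. This gives
\[
\sup_t\|\varphi(t)\|_r^r+\big\|\nabla|\varphi|^{r/2}\big\|_{L^2(Q)}^2\le C\big(\|\varphi_0\|_r^r+r^2\|\varphi\|_{L^r(Q)}^r\big).
\]
Since $L^\infty(0,T;H)\cap L^2(0,T;V)\subset L^{10/3}(Q)$, we obtain
\[
\|\varphi\|_{L^{5r/3}(Q)}\le(Cr^2)^{1/r}\max\{\|\varphi_0\|_\infty,\|\varphi\|_{L^r(Q)}\}.
\]
Iteration over $r=2(5/3)^j$ yields $|\varphi|\le M$. The constants involve $\alpha$ only through $C_0$. If $\bu$ and $\alpha$ are bounded, the argument applies to any solution in $L^2(0,T;V)\cap H^1(0,T;V')$.

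\emph{Step 2: existence for bounded $\bu$.} Replace $F''$ by $F''\circ T_M$ in (R). In (D), replace $m$ by $(1-s^2)_+$ and keep $\alpha=C_0$. The Galerkin approximations $\varphi_n$ built on the Neumann eigenfunctions are bounded in $L^2(0,T;V)\cap H^1(0,T;V')$, and a subsequence converges to a solution $\varphi$. We have $|\varphi|\le M$, by Step 1 in (R) and by testing with $\varphi-T_1\varphi$ in (D). So $\varphi$ solves the original equation.

In (R), let $\mu_n$ be the Galerkin projection of $a\varphi_n-J*\varphi_n+F'(\varphi_n)$. Then $\|\partial_t\mu_n\|\le C\|\partial_t\varphi_n\|$ and $\|\nabla\mu_n(0)\|\le C$. Testing with $\partial_t\mu_n$ and using \eqref{conv}, we get
\[
\frac12\ddt\|\nabla\mu_n\|^2+C_0\|\partial_t\varphi_n\|^2\le C\big(\|\partial_t\varphi_n\|_{V'}+\|\bu\|_\infty\|\nabla\varphi_n\|\big)\|\partial_t\varphi_n\|.
\]
Thus $\varphi_t\in L^2(Q)$. Consequently $\mu\in H^1(0,T;H)\cap L^2(0,T;H^2(\Omega))$ and $\partial_{\mathbf n}\mu=0$.

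\emph{Step 3: proof of \eqref{L4} for bounded $\bu$.} From $\mu_t=\alpha(\varphi)\varphi_t-J*\varphi_t$ and $\nabla\mu=\alpha(\varphi)\nabla\varphi+N\varphi$ we find
\begin{equation}\label{mu}
\mu_t+\bu\cdot\nabla\mu-\alpha(\varphi)\Delta\mu=\bu\cdot N\varphi-J*\varphi_t .
\end{equation}
By \eqref{conv} and \eqref{ch}, the right side has $L^2$ norm at most $C(\|\bu\|+\|\nabla\mu\|)$. Since $\mu$ is bounded independently of $\bu$, the Gagliardo--Nirenberg inequality gives
\begin{equation}\label{gn}
\|\nabla\mu\|_4^2\le C\|\mu\|_\infty\|\mu\|_{H^2}\le C(1+\|\Delta\mu\|).
\end{equation}
As $\bu$ is solenoidal and vanishes on $\partial\Omega$,
\[
|(\bu\cdot\nabla\mu,\Delta\mu)|=\Big|\sum_{i,j}\int_\Omega\partial_iu_j\,\partial_i\mu\,\partial_j\mu\dd x\Big|\le C\|\nabla\bu\|(1+\|\Delta\mu\|).
\]
Multiplying \eqref{mu} by $-\Delta\mu$, we arrive at
\[
\ddt\|\nabla\mu\|^2+C_0\|\Delta\mu\|^2\le C\big(1+\|\nabla\bu\|^2+\|\nabla\mu\|^2\big).
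\]
Hence $\|\mu\|_{L^2(0,T;H^2)}\le C(1+\|\bu\|_{L^2(0,T;\Vd)})$. Now \eqref{L4} follows from \eqref{gn} and
\begin{equation}\label{grad}
\nabla\varphi=(\nabla\mu-N\varphi)/\alpha(\varphi).
\end{equation}

\emph{Step 4: conclusion.} Let $\bu_n\to\bu$ as in the statement, and let $\varphi_n$ be corresponding solutions which obey the above bounds. They are bounded in $\cY$. By the Aubin--Lions lemma, a subsequence converges in $L^2(Q)$ to a solution $\varphi$ for $\bu$ which obeys the same bounds. In (R), the chemical potentials converge in $L^2(Q)$ and are bounded in $L^2(0,T;H^2)$. So they converge in $L^2(0,T;V)$, and by \eqref{grad} so does $\varphi_n$. Choosing bounded fields $\bu_n\to\bu$ in $L^2(0,T;\Vd)$ proves existence and \eqref{L4} in general.

Any other solution for $\bu$ is also bounded by $M$. It coincides with $\varphi$ by \eqref{diff} with $\bv=0$ and Lemmas \ref{L1} and \ref{L2} below, whose proofs do not use uniqueness. The compactness argument just given then proves the continuity of $S$.
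\end{proof}

\subsection{Estimates for the Linearized Equation}
Let $\bu\in L^2(0,T;\Vd)$ and let $\varphi_1$ be the solution constructed above. Let $\varphi_2$ be any measurable function with $|\varphi_2|\le M$. Define
\[
C_1=\max_{\overline\Omega\times[-M,M]}\alpha,\qquad L=\max_{\overline\Omega\times[-M,M]}|\partial_s\alpha|,
\]
\[
\kappa=\int_0^1\partial_s\alpha\big(\varphi_1+\tau(\varphi_2-\varphi_1)\big)\dd\tau,\qquad\lambda=m'\big(\tfrac{\varphi_1+\varphi_2}2\big).
\]
The operator $\cL=\cL[\bu,\varphi_1,\varphi_2]:\cY_0\to L^2(0,T;V')$ is given by
\[
\langle\cL\psi,\xi\rangle=\langle\psi_t,\xi\rangle+\big(\alpha(\varphi_2)\nabla\psi+\kappa\psi\nabla\varphi_1+m(\varphi_2)N\psi+\lambda\psi N\varphi_1-\psi\bu,\nabla\xi\big).
\]
For $\varphi_2=\varphi_1$ this is the linearization of \eqref{ch}. If $\varphi_2$ solves the concentration equation with velocity $\bu+\bv$, subtraction gives the exact identity
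\begin{equation}\label{diff}
\langle\cL(\varphi_2-\varphi_1),\xi\rangle=(\varphi_2\bv,\nabla\xi).
\end{equation}
In the next two lemmas, $\psi\in\cY_0$ and $\cL\psi=f+G$, with $f\in L^2(Q)$ and $G\in L^2(0,T;V')$. The first uses a bounded test function of the kind introduced by Boccardo and Gallou\"et \cite{BG}.

\begin{lemma}\label{L1}
Assume (R). Let $3\le r\le\infty$ and $1/q+3/r=1$, and let $q',r'$ be the conjugate exponents. Then
\[
\|\psi\|_{L^{q'}(0,T;L^{r'})}\le C\big(\|f\|_{L^1(Q)}+\|G\|_{L^2(0,T;V')}\big),
\]
where $C$ depends only on the data and on a bound for $\|\bu\|_{L^2(0,T;\Vd)}$. In particular the estimate holds in $L^2(0,T;L^{6/5})$ and in $L^{4/3}(Q)$.
\end{lemma}

\begin{proof}
By homogeneity it suffices to bound the left side by a constant when the bracket is at most $1$. Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(s)=(1+|s|)^{-4/3}$. Then $|\Phi'|\le3$ and $1+|s|\le2(1+\Phi(s))$. Put
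\[
\xi=\Phi'(\psi),\qquad z=(1+|\psi|)^{1/3},\qquad y=\int_\Omega(1+\Phi(\psi))\dd x\ge|\Omega|.
\]
Direct computation gives
\[
\nabla\psi\cdot\nabla\xi=9|\nabla z|^2,\quad|\nabla\xi|\le3|\nabla z|,\quad|\psi||\nabla\xi|\le3z|\nabla z|,\quad\|z\|^2\le\|z\|_3^3\le2y .
\]
We test the equation with $\xi$. The drift term vanishes. By Green's formula, the trace embedding $W^{1,1}(\Omega)\to L^1(\partial\Omega)$ and \eqref{conv},
\[
|(\nabla J*\psi,\nabla\xi)|\le C\|J*\psi\|_{W^{2,1}(\Omega)}\|\xi\|_\infty\le Cy .
\]
Let $\beta=\kappa\nabla\varphi_1+\nabla a$, which is bounded in $L^4(Q)$ by \eqref{L4}. Since $\|z\|_4\le\|z\|_3^{1/2}\|z\|_6^{1/2}$,
\[
|(\psi\beta,\nabla\xi)|\le3\|\beta\|_4\|z\|_4\|\nabla z\|\le C\|\beta\|_4\,y^{1/6}\|z\|_V^{3/2}\le C_0\|z\|_V^2+C\|\beta\|_4^4\,y^{2/3}.
\]
Finally, $|\langle f+G,\xi\rangle|\le3\|f\|_1+C\|G\|_{V'}(1+\|\nabla z\|)$. Together these estimates yield
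\[
y'+C_0\|z\|_V^2\le C(1+\|\beta\|_4^4)\,y+3\|f\|_1+C\|G\|_{V'}^2,\qquad y(0)=|\Omega|.
\]
By Gronwall's lemma and $\|\psi\|^{2/3}\le\|z\|_6^2$, we get
\[
\sup_t\|\psi(t)\|_1+\int_0^T\|\psi\|^{2/3}\dd t\le C .
\]
This settles $r=\infty$. For $r<\infty$ we use $\|\psi\|_{r'}\le\|\psi\|_1^{1-2/r}\|\psi\|^{2/r}$ and $q'=r/3$.
\end{proof}

We say that a function $\varphi\in L^\infty(Q)$ has \emph{small jumps} if
\begin{equation}\label{jump}
12\,C_1L\,\dist_{L^\infty(Q)}\big(\varphi,C(\overline Q)\big)<C_0^2 .
\end{equation}
In (D) we have $L=0$, so \eqref{jump} is no restriction. The weight in the next proof is modelled on the classical treatment of quadratic gradient terms under small oscillation \cite{LSU}.

\begin{lemma}\label{L2}
Suppose that $d=2$ or that $\varphi_1$ has small jumps. Then
\[
\|\psi\|_{L^\infty(0,T;H)}\le C\big(\|f\|_{L^1(0,T;H)}+\|G\|_{L^2(0,T;V')}\big),
\]
where $C$ does not depend on $\varphi_2$. In (D), it depends only on the data.
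\end{lemma}

\begin{proof}
Test first with $\psi$. The drift term vanishes, and the terms containing $N$ are at most $C\|\psi\|\|\nabla\psi\|$. If $L=0$, then $\kappa=0$ and Gronwall's lemma concludes. It also concludes for (R) with $d=2$, by \eqref{L4}, because Ladyzhenskaya's inequality gives
\[
|(\kappa\psi\nabla\varphi_1,\nabla\psi)|\le\tfrac{C_0}4\|\psi\|_V^2+C\|\nabla\varphi_1\|_4^4\|\psi\|^2 .
\]

It remains to consider (R) with $L>0$ and \eqref{jump}. Choose $\bar\varphi\in C^\infty(\overline Q)$ such that $\zeta=\varphi_1-\bar\varphi$ satisfies $|\zeta|\le C_0^2/(12C_1L)$. Then
\begin{equation}\label{zeta}
\langle\zeta_t,\xi\rangle+(\alpha(\varphi_1)\nabla\zeta+\mathbf R-\zeta\bu,\nabla\xi)=-(\bar\varphi_t+\bu\cdot\nabla\bar\varphi,\xi),
\end{equation}
where $\mathbf R=\alpha(\varphi_1)\nabla\bar\varphi+N\varphi_1$ is bounded. Put
\[
\Lambda=6L^2/C_0^2,\quad w=1+\Lambda\zeta^2,\quad\theta=2\Lambda\zeta,\quad X=\nabla\psi,\quad Y=\psi\nabla\zeta .
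\]
Then $1\le w\le2$ and $|\theta|\le L/C_1$. We apply \eqref{chain} to $E=\frac12w\psi^2$. That is, we test the equation for $\psi$ with $w\psi$, test \eqref{zeta} with $\Lambda\zeta\psi^2$, and add. Note that
\[
\nabla(w\psi)=wX+\theta Y,\qquad\nabla(\Lambda\zeta\psi^2)=\psi(\Lambda Y+\theta X).
\]
The two drift terms add up to $\int_\Omega\bu\cdot\nabla E\dd x=0$. With $\alpha_i=\alpha(\varphi_i)$, the principal terms have the integrand
\begin{align*}
&(\alpha_2X+\kappa Y)\cdot(wX+\theta Y)+\alpha_1Y\cdot(\Lambda Y+\theta X)\\
&\qquad=w\alpha_2|X|^2+\big(w\kappa+\theta(\alpha_1+\alpha_2)\big)X\cdot Y+(\Lambda\alpha_1+\theta\kappa)|Y|^2\\
&\qquad\ge C_0|X|^2-4L|X||Y|+\frac{5L^2}{C_0}|Y|^2\ \ge\ c\,(|X|^2+|Y|^2)
\end{align*}
for some $c>0$. The remaining fluxes, $\kappa\psi\nabla\bar\varphi+N\psi$ and $\mathbf R$, contribute at most $C\|\psi\|(\|X\|+\|Y\|)$. The right side of \eqref{zeta} contributes at most $C\|\psi\|^2+C\|\bu\|_3\|\psi\|\|\psi\|_6$. Moreover $\|w\psi\|_V\le C(\|\psi\|+\|X\|+\|Y\|)$. By Young's inequality,
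\[
\ddt\int_\Omega E\dd x\le C(1+\|\nabla\bu\|^2)\|\psi\|^2+2\|f\|\|\psi\|+C\|G\|_{V'}^2 .
\]
Since $\frac12\psi^2\le E\le\psi^2$, Gronwall's lemma completes the proof.
\end{proof}

\section{Optimal Control Problem}\label{s3}

Let $\mathbb U_0=\Gd$, and let $\mathbb U_\delta=\Vd'$ for $\delta>0$. We give these spaces the Hilbert norms
\[
\|\W\|_\delta^2=\langle\W,(I+\delta A)^{-1}\W\rangle .
\]
The subscript $\delta$ is reserved for this norm. For $\W\in\Gd$, $\|\W\|_\delta$ increases to $\|\W\|$ as $\delta\downarrow0$. Given targets $\bu_d\in L^2(0,T;\Gd)$ and $\varphi_d\in L^2(0,T;V)$, the cost is
\[
\cJ_\delta(\bu,\varphi,\U)=\frac12\int_0^T\big(\|\bu-\bu_d\|^2+\|\varphi-\varphi_d\|^2+\|\U\|_\delta^2\big)\dd t .
\]

\begin{definition}[Admissible Class]
The class $\Ad_\delta$ consists of all Leray--Hopf solutions $(\bu,\varphi,\U)$ with $\U\in L^2(0,T;\mathbb U_\delta)$. An \emph{optimal triplet} is an element of $\Ad_\delta$ which attains
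\begin{equation}\tag{$\mathrm{OCP}_\delta$}
j_\delta=\inf_{\Ad_\delta}\cJ_\delta .
\end{equation}
\end{definition}

The class $\Ad_\delta$ is not empty. Indeed, take a Leray--Hopf solution $\bu$ of the Navier--Stokes equations with force $\bh$ and datum $\bu_0$, and set $\varphi=S(\bu)$, $\U=-PK(\varphi)$. The class is also stable under smooth changes of the velocity.

\begin{lemma}\label{var}
Let $(\bu,\varphi,\U)\in\Ad_\delta$ and $\bv\in\cX$. Put $\tilde\bu=\bu+\bv$, $\tilde\varphi=S(\tilde\bu)$ and
\begin{equation}\label{Ut}
\tilde\U=\U+\cM_\bu\bv+B(\bv,\bv)-P\big(K(\tilde\varphi)-K(\varphi)\big).
\end{equation}
Then $(\tilde\bu,\tilde\varphi,\tilde\U)\in\Ad_\delta$.
\end{lemma}

\begin{proof}
We have $\tilde\U-\U\in L^2(0,T;\Gd)$, and $\tilde\bu$ solves \eqref{ns} with the total force $\tilde\ff=\ff+\cM_\bu\bv+B(\bv,\bv)$. By the skew symmetry of $b$,
\[
(\tilde\ff-\ff,\tilde\bu)=(\bv_t,\tilde\bu)+\nu(\nabla\bv,\nabla\tilde\bu)-b(\bu,\bu,\bv).
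\]
The function $e=\frac12\|\tilde\bu\|^2-\frac12\|\bu\|^2=(\bu,\bv)+\frac12\|\bv\|^2$ is absolutely continuous. Testing \eqref{ns} with $\bv$ gives
\[
e'=(\bv_t,\tilde\bu)-\nu(\nabla\bu,\nabla\bv)-b(\bu,\bu,\bv)+\langle\ff,\bv\rangle .
\]
Therefore $e'+\nu\|\nabla\tilde\bu\|^2-\nu\|\nabla\bu\|^2=\langle\tilde\ff,\tilde\bu\rangle-\langle\ff,\bu\rangle$. Integrating over $(s,t)$ and adding \eqref{ei}, we obtain \eqref{ei} for $\tilde\bu$.
\end{proof}

\subsection{The Adjoint System}
Formal transposition of the linearized equations at $(\bu,\varphi)$ leads to
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&-\bp_t-\nu\Delta\bp-(\bu\cdot\nabla)\bp+(\nabla\bu)^{\top}\bp+\nabla\varpi=\bu-\bu_d+\varphi\nabla\eta,\qquad\dv\bp=0,\\
&-\eta_t-\dv(\alpha(\varphi)\nabla\eta)+\big(\partial_s\alpha(\varphi)\nabla\varphi+m'(\varphi)N\varphi-\bu\big)\cdot\nabla\eta\\
&\hspace{4cm}+N^*(m(\varphi)\nabla\eta)=\varphi-\varphi_d+K'(\varphi)^*\bp,\\
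&\bp|_{\partial\Omega}=0,\quad\partial_{\mathbf n}\eta|_{\partial\Omega}=0,\quad\bp(T)=0,\quad\eta(T)=0.
\end{aligned}\right.
\end{equation}
Here $((\nabla\bu)^\top\bp)_i=\sum_jp_j\partial_iu_j$, and $N^*$, $K'(\varphi)^*$ are the $L^2$ adjoints. For (R) this is the adjoint system of \cite{BDM}, apart from the signs printed there for the transport and coupling terms of the first equation.

\begin{definition}
A pair $\bp\in L^2(0,T;\Gd)$, $\eta\in L^\infty(0,T;H)\cap L^2(0,T;V)$ is a \emph{weak solution} of \eqref{adj} if, for all $\bv\in\cX$ and $\psi\in\cY_0$,
\begin{align}
\int_0^T(\bp,\cM_\bu\bv)\dd t&=\int_0^T(\bu-\bu_d+\varphi\nabla\eta,\bv)\dd t,\label{a1}\\
\int_0^T\langle\cL[\bu,\varphi,\varphi]\psi,\eta\rangle\dd t&=\int_0^T\big[(\varphi-\varphi_d,\psi)+(\bp,K'(\varphi)\psi)\big]\dd t.\label{a2}
\end{align}
\end{definition}

The first equation is thus understood by transposition. The test functions need not vanish at $T$, so the terminal conditions are part of the definition.

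\subsection{Existence of an Optimal Control}
We say that weak solutions $(\bu_n,\varphi_n,\U_n)$ \emph{converge} to $(\bu,\varphi,\U)$ if $\bu_n$ is bounded in $L^\infty(0,T;\Gd)\cap L^2(0,T;\Vd)$, $(\bu_n,\varphi_n)\to(\bu,\varphi)$ in $L^2(Q)$, and $\U_n\rightharpoonup\U$ in $L^2(0,T;\Vd')$.

\begin{lemma}\label{comp}
A sequence of Leray--Hopf solutions with $\U_n$ bounded in $L^2(0,T;\Vd')$ has a subsequence converging to a weak solution. If $\U_n$ is the sum of a bounded sequence in $L^2(0,T;\Gd)$ and a sequence tending strongly to $0$ in $L^2(0,T;\Vd')$, the limit belongs to $\Ad_0$.
\end{lemma}

\begin{proof}
Since $|\varphi_n|\le M$, the inequality \eqref{ei} with $s=0$ gives
\begin{equation}\label{apr}
\|\bu_n\|_{L^\infty(0,T;\Gd)}+\|\bu_n\|_{L^2(0,T;\Vd)}\le C\big(1+\|\U_n\|_{L^2(0,T;\Vd')}\big).
\end{equation}
By \eqref{ns}, $\partial_t\bu_n$ is bounded in $L^{4/3}(0,T;\Vd')$. Along a subsequence, $\U_n$ converges weakly, $\bu_n\to\bu$ in $L^2(Q)$, and $\bu_n(t)\to\bu(t)$ in $\Gd$, weakly for every $t$ and strongly for a.e. $t$. Theorem \ref{conc} gives $\varphi_n\to S(\bu)$, and we may pass to the limit in \eqref{ns}. Under the last hypothesis $\U\in L^2(0,T;\Gd)$ and $\int_s^t\langle\ff_n,\bu_n\rangle\dd\tau\to\int_s^t\langle\ff,\bu\rangle\dd\tau$. Then \eqref{ei} follows by lower semicontinuity.
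\end{proof}

\begin{theorem}[Existence of an Optimal Triplet]\label{exist}
For $\delta=0$ there is an optimal triplet. For $\delta>0$, every minimizing sequence has a subsequence converging to a weak solution whose cost is at most $j_\delta$.
\end{theorem}

\begin{proof}
The controls of a minimizing sequence are bounded in $L^2(0,T;\mathbb U_\delta)$. Apply Lemma \ref{comp} and the weak lower semicontinuity of $\cJ_\delta$.
\end{proof}

For $\delta>0$, we call the limit of a convergent minimizing sequence a \emph{generalized optimal triplet}. Every optimal triplet is one. We do not claim that all such limits satisfy \eqref{ei} when $d=3$.

\subsection{Pontryagin Minimum Principle}
We come to the main result.

\begin{theorem}[Pontryagin Minimum Principle]\label{main}
Let $d\in\{2,3\}$, $\delta\ge0$, and let Assumption \ref{ass} hold. Let $(\bu^*,\varphi^*,\U^*)$ be an optimal triplet or, if $\delta>0$, a generalized optimal triplet. Suppose that at least one of the following holds:
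\begin{itemize}
\item[(a)] $\delta>0$;
\item[(b)] the model is (D), or $d=2$;
\item[(c)] $\varphi^*$ satisfies \eqref{jump}, for instance $\varphi^*\in C(\overline Q)$;
\item[(d)] $\U^*\in L^q(0,T;L^r)$ for some $3\le r\le\infty$ with $1/q+3/r=1$.
\end{itemize}
Then \eqref{adj}, taken at $(\bu^*,\varphi^*)$, has a weak solution $(\bp,\eta)$ such that $\U^*=-(I+\delta A)\bp$. Consequently, for a.e. $t\in(0,T)$,
\begin{equation}\label{pmp}
\tfrac12\|\U^*(t)\|_\delta^2+\langle\U^*(t),\bp(t)\rangle\le\tfrac12\|\W\|_\delta^2+\langle\W,\bp(t)\rangle\quad\text{for all }\W\in\mathbb U_\delta .
\end{equation}
In case (a), $\bp\in L^2(0,T;\Vd)$. For the model (R) in cases (a) and (d), one can take $\eta\in L^\infty(Q)$.
\end{theorem}

\begin{proof}
Let $(\bu_n,\varphi_n,\U_n)\in\Ad_\delta$ be a minimizing sequence converging to $(\bu^*,\varphi^*,\U^*)$. For $\delta=0$ we take the constant sequence. Choose $\eps_n\in(0,1]$ with $\eps_n\to0$ and, after discarding finitely many terms,
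\[
\cJ_\delta(\bu_n,\varphi_n,\U_n)\le j_\delta+\eps_n^2 .
\]
Put $\bp_n=-(I+\delta A)^{-1}\U_n$ and $\bp=-(I+\delta A)^{-1}\U^*$. If $\delta>0$, then $\bp_n\rightharpoonup\bp$ in $L^2(0,T;\Vd)\subset L^2(0,T;L^6)$. The right side of \eqref{pmp} exceeds the left side by $\frac12\|\W-\U^*(t)\|_\delta^2$. So it remains to find $\eta$ satisfying \eqref{a1} and \eqref{a2}.

We distinguish two situations.
\begin{itemize}
\item[(I)] The model is (R), and (a) or (d) holds. Then $\bp_n$ is bounded in some $L^q(0,T;L^r)$ with $1/q+3/r=1$. We use Lemma \ref{L1} and set $Z=L^1(Q)$.
\item[(II)] In all other cases we use Lemma \ref{L2} and set $Z=L^1(0,T;H)$. Here the model is (D) or the sequence is constant.
\end{itemize}
In both, the lemma applies to $\cL[\bu_n,\varphi_n,\varphi_2]$ with a constant independent of $n$ and $\varphi_2$.

\emph{Step 1: variation of the cost.} Fix $\bv\in\cX$. Let $(\tilde\bu_n,\tilde\varphi_n,\tilde\U_n)\in\Ad_\delta$ be obtained from $(\bu_n,\varphi_n,\U_n)$ by Lemma \ref{var} with the field $\eps_n\bv$. Put $\psi_n=\tilde\varphi_n-\varphi_n\in\cY_0$ and $\cL_n=\cL[\bu_n,\varphi_n,\tilde\varphi_n]$. By \eqref{diff},
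\begin{equation}\label{dn}
\langle\cL_n\psi_n,\xi\rangle=\eps_n(\tilde\varphi_n\bv,\nabla\xi),
\end{equation}
so that $\|\cL_n\psi_n\|_{L^2(0,T;V')}\le C_\bv\eps_n$. In (II) this gives $\|\psi_n\|_{L^2(Q)}^2\le C_\bv\eps_n^2$. In (I) it gives
\[
\|\psi_n\|_{L^2(Q)}^2\le(2M)^{2/3}\|\psi_n\|_{L^{4/3}(Q)}^{4/3}\le C_\bv\eps_n^{4/3}.
\]
By \eqref{Ut} and \eqref{K}, in both situations $\|\tilde\U_n-\U_n\|_{L^2(Q)}^2\le C_\bv\eps_n^{4/3}$. Define
\begin{align*}
\ell_n(\bv)&=\int_0^T\big[(\bu_n-\bu_d,\bv)-(\bp_n,\cM_{\bu_n}\bv)\big]\dd t,\\
\Gamma_n(\psi)&=\int_0^T\Big[(\varphi_n-\varphi_d,\psi)+\Big(\bp_n,K'\big(\tfrac{\varphi_n+\tilde\varphi_n}2\big)\psi\Big)\Big]\dd t .
\end{align*}
We expand the squares in the cost, using
\[
\tfrac12\|\tilde\U_n\|_\delta^2-\tfrac12\|\U_n\|_\delta^2\le-(\bp_n,\tilde\U_n-\U_n)+\tfrac12\|\tilde\U_n-\U_n\|^2
\]
together with \eqref{Ut} and \eqref{K}. Since the varied triplet is admissible,
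\begin{equation}\label{exp}
-\eps_n^2\le\cJ_\delta(\tilde\bu_n,\tilde\varphi_n,\tilde\U_n)-\cJ_\delta(\bu_n,\varphi_n,\U_n)\le\eps_n\ell_n(\bv)+\Gamma_n(\psi_n)+C_\bv\eps_n^{4/3}.
\end{equation}

\emph{Step 2: an adjoint state for $\cL_n$.} We transpose the equation for the difference itself; intermediate adjoint equations of this kind are also used in \cite{KC}. On $L^2(0,T;V')$ consider the seminorm
\[
[G]=\inf\big\{\|f\|_Z+\|G-f\|_{L^2(0,T;V')}:f\in L^2(Q)\big\}.
\]
In (II) we have $|\Gamma_n(\psi)|\le C\|\psi\|_{L^2(Q)}$. In (I), \eqref{K} and $\varphi_d\in L^2(0,T;L^6)$ give
\[
|\Gamma_n(\psi)|\le C\big(\|\psi\|_{L^2(0,T;L^{6/5})}+\|\psi\|_{L^{q'}(0,T;L^{r'})}\big).
\]
Hence the relevant lemma yields
\[
|\Gamma_n(\psi)|\le C_*[\cL_n\psi]\qquad\text{for all }\psi\in\cY_0 .
\]
The constant $C_*$ is independent of $n$ and of $\bv$, because $\tilde\varphi_n$ enters only through the bound $|\tilde\varphi_n|\le M$. By the Hahn--Banach theorem, the functional $\cL_n\psi\mapsto\Gamma_n(\psi)$ extends to $L^2(0,T;V')$ with the bound $C_*[\,\cdot\,]$. Since $[G]\le\|G\|_{L^2(0,T;V')}$, the extension is represented by some $\eta_n\in L^2(0,T;V)$. Since also $[f]\le\|f\|_Z$ for $f\in L^2(Q)$, we have
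\begin{equation}\label{bd}
\|\eta_n\|_{L^2(0,T;V)}\le C_*,\qquad\|\eta_n\|_{Z'}\le C_*,
\end{equation}
where $Z'$ is $L^\infty(Q)$ in (I) and $L^\infty(0,T;H)$ in (II). By construction,
\begin{equation}\label{an}
\int_0^T\langle\cL_n\psi,\eta_n\rangle\dd t=\Gamma_n(\psi)\qquad\text{for all }\psi\in\cY_0 .
\end{equation}
Take $\psi=\psi_n$ and use \eqref{dn} and \eqref{exp}. After division by $\eps_n$,
\begin{equation}\label{in}
\ell_n(\bv)+\int_0^T(\tilde\varphi_n\bv,\nabla\eta_n)\dd t\ge-C_\bv\eps_n^{1/3}.
\end{equation}

\emph{Step 3: passage to the limit.} Along a subsequence, $\eta_n\rightharpoonup\eta_\bv$ in $L^2(0,T;V)$. By Theorem \ref{conc}, both $\varphi_n$ and $\tilde\varphi_n$ tend to $\varphi^*$ in $L^2(Q)$. So the bounded coefficients of $\cL_n$ converge in measure. In (R) we also have $\nabla\varphi_n\to\nabla\varphi^*$ in $L^2(Q)$, while in (D) the term with $\nabla\varphi_n$ is absent. A fixed $\psi\in\cY_0$ is bounded, and therefore
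\[
\cL_n\psi\to\cL[\bu^*,\varphi^*,\varphi^*]\psi\ \text{ in }L^2(0,T;V'),\qquad K'\big(\tfrac{\varphi_n+\tilde\varphi_n}2\big)\psi\to K'(\varphi^*)\psi\ \text{ in }L^2(Q).
\]
Thus \eqref{an} shows that $(\bp,\eta_\bv)$ satisfies \eqref{a2}. Next,
\[
\ell_n(\bv)\to\ell(\bv):=\int_0^T\big[(\bu^*-\bu_d,\bv)-(\bp,\cM_{\bu^*}\bv)\big]\dd t .
\]
This is trivial for $\delta=0$. For $\delta>0$ it follows on writing $b(\bv,\bu_n,\bp_n)=-b(\bv,\bp_n,\bu_n)$.

Let $\mathscr E$ be the set of all $\eta$ which obey the bounds \eqref{bd} and for which $(\bp,\eta)$ satisfies \eqref{a2}. It is convex, weakly compact in $L^2(0,T;V)$, and independent of $\bv$. By \eqref{in}, for every $\bv\in\cX$ there is $\eta_\bv\in\mathscr E$ with
\begin{equation}\label{one}
\Theta(\eta_\bv)\bv\ge0,\qquad\text{where}\quad\Theta(\eta)\bv:=\ell(\bv)+\int_0^T(\varphi^*\nabla\eta,\bv)\dd t .
\end{equation}

\emph{Step 4: one adjoint state for all variations.} Give the algebraic dual of $\cX$ the topology of pointwise convergence. It is a Hausdorff locally convex space, and its continuous linear functionals are the evaluations at elements of $\cX$. The map $\Theta$ into this space is affine, and continuous for the weak topology of $\mathscr E$. So $\Theta(\mathscr E)$ is convex and compact. If it did not contain $0$, strict separation would give $\bv\in\cX$ with $\Theta(\eta)\bv<0$ for every $\eta\in\mathscr E$, contrary to \eqref{one}. Hence $\Theta(\eta)=0$ for some $\eta\in\mathscr E$. This is \eqref{a1}, and the proof is complete.
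\end{proof}

\begin{remark}
Conditions (c) and (d) matter only for (R) with $d=3$ and $\delta=0$.
\begin{enumerate}
\item Condition (d) is necessary for the principle to hold with $\bp\in L^2(0,T;\Vd)$, as it does in \cite{BDM}. Indeed, in that case $\U^*=-\bp\in L^2(0,T;L^6)$.
\item Condition (c) holds for every admissible triplet if $12C_1LM<C_0^2$. This inequality does not involve $\nu$, $\bu_0$, $\bh$ or the targets.
\item Condition (c) holds if $\varphi_0$ is H\"older continuous and $\bu^*\in L^\infty(0,T;\Vd)$, by the De Giorgi--Nash theory \cite{LSU} applied to \eqref{ch}. So for $\varphi_0\in H^2(\Omega)$, as in \cite{BDM}, every optimal triplet with a strong velocity is covered.
\end{enumerate}
We do not claim that $\eta$ is unique.
\end{remark}

\section{Regularity and Approximation of Optimal Controls}\label{s4}

In this section $(\bu^*,\varphi^*,\U^*)$ is an optimal triplet for $\delta=0$. Let $\mathscr R$ be the set of those $t\in(0,T]$ which have a neighbourhood $I$ in $(0,T]$ with $\bu^*\in L^2(I;D(A))$. The total force $\ff$ lies in $L^2(0,T;\Gd)$. Hence a strong Navier--Stokes solution starting from $\bu^*(s)\in\Vd$ exists for a time at least $c(1+\|\nabla\bu^*(s)\|^2)^{-2}$, or up to $T$. For a.e. $s$ it agrees with $\bu^*$, by \eqref{ei} and weak--strong uniqueness. The classical argument of Leray and Scheffer (see \cite[Section 5]{Te}) then shows that $[0,T]\setminus\mathscr R$ is compact and has zero $\frac12$-dimensional Hausdorff measure.

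\begin{theorem}[Regularity]\label{reg}
Suppose that one of (b)--(d) holds, and let $(\bp,\eta)$ be given by Theorem \ref{main}. Then
\[
\U^*=-\bp\in H^1_{\mathrm{loc}}(\mathscr R;\Gd)\cap L^2_{\mathrm{loc}}(\mathscr R;D(A))\subset C(\mathscr R;\Vd),
\]
and the continuous representatives satisfy \eqref{pmp} at every $t\in\mathscr R$. If $\bu^*\in L^2(0,T;D(A))$, then $\bp\in H^1(0,T;\Gd)\cap L^2(0,T;D(A))$ and $\bp(T)=0$.
\end{theorem}

\begin{proof}
Let $I=[t_1,t_2]\subset\mathscr R$ and $\mathcal W=H^1(I;\Gd)\cap L^2(I;D(A))$. Let $\chi\in C^\infty([0,T])$ be supported in $I$; it need not vanish at $t_2$ if $t_2=T$. Put $\bg=\bu^*-\bu_d+P(\varphi^*\nabla\eta)\in L^2(0,T;\Gd)$. Testing \eqref{a1} with $\chi\bv$ gives
\begin{equation}\label{loc}
\int_I(\chi\bp,\cM_{\bu^*}\bv)\dd t=\int_I(\chi\bg-\chi'\bp,\bv)\dd t\qquad(\bv\in\cX).
\end{equation}
By the Sobolev inequalities,
\[
\|(\bu^*\cdot\nabla)\bv\|+\big\||\nabla\bu^*|\,|\bv|\big\|\le C\|A\bu^*\|\|\nabla\bv\|,
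\]
and $\|A\bu^*\|\in L^2(I)$. So $\cM_{\bu^*}:\mathcal W\to L^2(I;\Gd)$ is bounded. By density, \eqref{loc} extends to all $\bv\in\mathcal W$ with $\bv(t_1)=0$. The same estimate, with a Galerkin scheme tested by $A\bv$, shows that $\cM_{\bu^*}$ maps these fields onto $L^2(I;\Gd)$. Applied backwards in time, it gives $\hat\bp\in\mathcal W$ with $\hat\bp(t_2)=0$ and
\[
-\hat\bp_t+\nu A\hat\bp+P\big[(\nabla\bu^*)^\top\hat\bp-(\bu^*\cdot\nabla)\hat\bp\big]=\chi\bg-\chi'\bp .
\]
Integration by parts shows that $\chi\bp-\hat\bp$ is orthogonal to $\cM_{\bu^*}\bv$ for all these $\bv$. Hence $\chi\bp=\hat\bp\in\mathcal W$. For the last assertion take $I=[0,T]$ and $\chi=1$.
\end{proof}

For $d=2$ and $\bu_0\in\Vd$ the last assertion always applies, and we recover the minimum principle of \cite{BDM} with $\bp$ in the energy class. Our final result requires none of (b)--(d). Its proof uses the adapted penalization of Barbu \cite{Ba}.

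\begin{theorem}[Asymptotic Minimum Principle]\label{asym}
Let Assumption \ref{ass} hold, and let $(\bu^*,\varphi^*,\U^*)$ be any optimal triplet for $\cJ_0$. For each $\delta\in(0,1]$ there are a weak solution $(\bu_\delta,\varphi_\delta,\U_\delta)$ of \eqref{sys} and a weak solution $(\bp_\delta,\eta_\delta)$ of \eqref{adj} at $(\bu_\delta,\varphi_\delta)$, with $\bu_d$ replaced by $\bu_d+\bu^*-\bu_\delta$, such that $\U_\delta=-(I+\delta A)\bp_\delta$ and, as $\delta\to0$,
\[
\bu_\delta\to\bu^*,\quad\varphi_\delta\to\varphi^*,\quad\bp_\delta\to-\U^*,\quad\sqrt\delta\,\nabla\bp_\delta\to0\qquad\text{strongly in }L^2(Q).
\]
\end{theorem}

\begin{proof}
Let $\hat\cJ_\delta=\cJ_\delta+\frac12\|\bu-\bu^*\|_{L^2(Q)}^2$. The proofs of Theorems \ref{exist} and \ref{main} apply to $\hat\cJ_\delta$. The only change is the additional term $\int_0^T(\bu_n-\bu^*,\bv)\dd t$ in $\ell_n(\bv)$. We obtain a generalized optimal triplet $(\bu_\delta,\varphi_\delta,\U_\delta)$ for $\hat\cJ_\delta$ and an adjoint pair as in the statement. Comparison with $(\bu^*,\varphi^*,\U^*)\in\Ad_0\subset\Ad_\delta$ gives
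\begin{equation}\label{cmp}
\hat\cJ_\delta(\bu_\delta,\varphi_\delta,\U_\delta)\le\inf_{\Ad_\delta}\hat\cJ_\delta\le j_0 .
\end{equation}
We have $\|\W\|_{\Vd'}\le C\|\W\|_\delta$ uniformly in $\delta\le1$. By \eqref{apr}, applied to the minimizing sequences, $\bu_\delta$ is bounded in $L^\infty(0,T;\Gd)\cap L^2(0,T;\Vd)$.

Choose a member $(\hat\bu_\delta,\hat\varphi_\delta,\hat\U_\delta)$ of the minimizing sequence with $\|\hat\bu_\delta-\bu_\delta\|_{L^2(Q)}\le\delta$, on which $\hat\cJ_\delta\le j_0+\delta$. Write $\hat\U_\delta=-\hat\bp_\delta-\delta A\hat\bp_\delta$. Then
\[
\|\hat\U_\delta\|_\delta^2=\|\hat\bp_\delta\|^2+\delta\|\nabla\hat\bp_\delta\|^2 .
\]
So $\hat\bp_\delta$ is bounded in $L^2(0,T;\Gd)$ and $\delta A\hat\bp_\delta\to0$ in $L^2(0,T;\Vd')$. By Lemma \ref{comp}, every sequence $\delta\to0$ has a subsequence along which these triplets converge to some $(\hat\bu,\hat\varphi,\hat\U)\in\Ad_0$, with $\hat\bp_\delta\rightharpoonup-\hat\U$ in $L^2(Q)$. Lower semicontinuity gives
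\[
\cJ_0(\hat\bu,\hat\varphi,\hat\U)+\tfrac12\|\hat\bu-\bu^*\|_{L^2(Q)}^2\le j_0 ,
\]
and hence $\hat\bu=\bu^*$. Therefore $\bu_\delta\to\bu^*$ in $L^2(Q)$, and $\varphi_\delta\to\varphi^*$ by Theorem \ref{conc}.

Passing to the limit in \eqref{ns}, we get $\U_\delta\rightharpoonup\U^*$ in $L^2(0,T;\Vd')$. By \eqref{cmp}, $\bp_\delta$ and $\sqrt\delta\,\nabla\bp_\delta$ are bounded in $L^2(Q)$, so $\bp_\delta\rightharpoonup-\U^*$ in $L^2(Q)$. Since the tracking terms converge, \eqref{cmp} also yields
\[
\limsup_{\delta\to0}\int_0^T\big(\|\bp_\delta\|^2+\delta\|\nabla\bp_\delta\|^2\big)\dd t\le\int_0^T\|\U^*\|^2\dd t .
\]
The remaining strong convergences follow.
\end{proof}

\end{document}
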